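# The cost of precision for cumulative distribution networks on spatial graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative distribution networks (CDNs) model heavy-tailed spatial data by a product of local distribution functions, and their likelihood is a mixed derivative of this product. On a $d$-dimensional grid with $n$ variables, the junction tree algorithm JDiff computes this derivative exactly in $2^{O(n^{1-1/d})}$ operations. We determine how far this can be improved when $b$ bits of the log-likelihood are wanted, for CDNs with bivariate logistic functions. Our bounds ignore polynomial factors, and the lower bounds assume the randomized exponential time hypothesis. When the data are drawn from the model and the parameters range over any fixed compact neighborhood of the true ones, the cost is $2^{\Theta(\min(b,n)^{1-1/d})}$ for every $d\ge2$. On the square grid, polynomial time therefore yields $\Theta(\log^2 n)$ bits. When the data are adversarial and $d\ge3$, the cost rises to $2^{\Theta(\min(b,\,n^{1-1/d}))}$, even for one fixed model. The algorithm for the first result is deterministic and replaces the junction tree by a signed sum over many decompositions of the graph.

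## 1 Introduction

Measurements of rainfall or disease are collected at many sites, depend strongly on nearby sites, and contain extreme values. The cumulative distribution networks (CDNs) of Huang and Frey [10] describe such data by a product of cumulative distribution functions (CDFs). No normalizing constant is needed, but the likelihood requires one differentiation for every variable. Huang, Jojic and Meek [11] organized this computation on a junction tree, tested the resulting JDiff algorithm on square grids, and fitted products of bivariate logistic CDFs to geographical data. The cost of JDiff is exponential in the treewidth, and they proposed the development of faster approximate algorithms. One can avoid this cost by optimizing a surrogate for the likelihood, at some apparent loss of statistical efficiency [21].

For pairwise functions the likelihood is a weighted sum over matchings. Such sums are hard to compute exactly, even on planar graphs [13]. The standard approximation schemes for nonnegative weights [4, 14, 18] take time polynomial in $n/\varepsilon$, which is exponential in the number $b=\log_2(1/\varepsilon)$ of correct bits. The faster schemes of [2] for lattice spin systems are also exponential in $b$. CDNs add a further difficulty, since their weights depend on the data, are unbounded, and can be negative.

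Our aim is to find the cost of $b$ bits. For logistic CDNs on the $d$-dimensional grid we obtain the following bounds, up to polynomial factors. The lower bounds assume the randomized exponential time hypothesis (rETH) and mild regularity of $b$ as a function of $n$.

| Data | Parameters | Cost of $b$ bits |
|---|---|---|
| Drawn from the model, $d\ge2$ (Theorem 4.3) | Given as input, near the true ones | $2^{\Theta(\min(b,n)^{1-1/d})}$ |
| Adversarial, $d\ge3$ (Theorem 4.4) | Fixed | $2^{\Theta(\min(b,\,n^{1-1/d}))}$ |

Thus, on data from the model, the exponent of JDiff has optimal order exactly when $\Omega(n)$ bits are required. The upper bound in the first row extends to other smooth pairwise functions, including negatively dependent ones, on any spatial graph of bounded density and range (Theorem 3.6).

Several ideas are borrowed. We use Barvinok's interpolation method [3], and we leave unusually strong couplings unexpanded, as is done for disordered spin systems [8]. Inclusion–exclusion over separators was used by Zbarsky [22] for self-avoiding walks and by Nederlof [16] for planar patterns, including matchings. Both have additional logarithmic factors in the exponent, and neither treats unbounded weights. We remove the logarithms, and handle extreme observations, by bending the separators around these observations by an amount that depends on the scale. Our lower bounds use matching gadgets in the tradition of [13, 20] and polynomial interpolation from approximate values, as in [1]. Their new ingredient is a way to place a hard instance of size $m$ in the likelihood of data that the reduction does not choose, at a cost of only $O(m)$ bits.

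## 2 Cumulative distribution networks on spatial graphs

We first fix notation and express the likelihood as a sum over matchings.

**Definition 2.1.** *Let $G=(V,E)$ be a simple graph with $n$ nodes, none isolated. A pairwise CDN on $G$ has joint CDF $F(\mathbf x)=\prod_{e=uv}\phi_e(x_u,x_v)$, where each $\phi_e$ is a bivariate CDF. Its likelihood is the mixed derivative $P(\mathbf x)=\partial_{\mathbf x}[F(\mathbf x)]$ with respect to all variables. The graph is spatial if its nodes are given positions in $\mathbb Z^d$, with at most $D$ nodes per position, so that adjacent nodes differ by at most one in each coordinate.* □

We treat $d\ge2$ and $D$ as constants, so the maximum degree $\Delta$ is bounded. The *grid of side $L$* is the nearest-neighbor graph on $\{1,\dots,L\}^d$, with $n=L^d$. Sweeping it one node at a time gives a junction tree on which JDiff uses $2^{O(L^{d-1})}$ operations.

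### 2.1 Differentiation as a sum over matchings

For node weights $\nu$ and edge weights $\omega$, define the *matching sum*

$$\mathrm{MS}(G;\nu,\omega)=\sum_{M}\ \prod_{e\in M}\omega_e\prod_{v\notin V(M)}\nu_v,$$

where $M$ ranges over the matchings of $G$ and $V(M)$ is the set of nodes covered by $M$. Assume that $\phi_e$, its first derivatives and its density are positive. For $e=uv$ put

$$h_{e,v}=\frac{\partial_v\phi_e}{\phi_e},\qquad c_e=\frac{\phi_e\,\partial_u\partial_v\phi_e}{\partial_u\phi_e\,\partial_v\phi_e},\qquad \kappa_e=c_e-1,\qquad w_e=\kappa_eh_{e,u}h_{e,v},$$

and let $h_v=\sum_{e\ni v}h_{e,v}$. The number $c_e>0$ is the CDF version of the cross-ratio of [17].

**Lemma 2.2.** $P(\mathbf x)=F(\mathbf x)\,\mathrm{MS}(G;h,w)$.

*Proof.* By the product rule, each node $v$ chooses an incident edge $e(v)$ whose function it differentiates. Hence

$$\frac PF=\sum_{e(\cdot)}\ \prod_v h_{e(v),v}\prod_{e\text{ chosen by both ends}}c_e. \tag{1}$$

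Expand each $c_e$ as $1+\kappa_e$. The edges that contribute $\kappa_e$ form a matching $M$. The choices of the nodes outside $V(M)$ are unrestricted and sum to $\prod_{v\notin V(M)}h_v$. □

### 2.2 Models, data and precision

We take $\phi_e=\phi(\cdot,\cdot\,;\theta_e)$ with $\theta_e$ in a fixed compact set $\Theta$. The family is *regular* if $\phi$, its first derivatives and its density are positive and continuous on $\mathbb R^2\times\Theta$. Nondegenerate Gaussian CDFs, with correlations of either sign, are one example.

Another is the *logistic family* used in [11]. Each edge has its own parameters $(\mu_u,\mu_v,\sigma_u,\sigma_v,\alpha)$, with $\sigma_u,\sigma_v>0$ and $0<\alpha<1$, and

$$\phi_e=e^{-S},\qquad S=(a_u+a_v)^\alpha,\qquad a_u=e^{-(x_u-\mu_u)/(\sigma_u\alpha)}.$$

Writing $p_u=a_u/(a_u+a_v)$, differentiation gives

$$h_{e,u}=\frac{Sp_u}{\sigma_u},\qquad w_e=\frac{1-\alpha}{\alpha}\cdot\frac{Sp_up_v}{\sigma_u\sigma_v}. \tag{2}$$

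During learning, the parameters being evaluated differ from those that produced the data. We therefore place a condition on the data alone.

**Definition 2.3.** *A random vector $\mathbf X$ indexed by $V$ is $A$-local if $\mathbb E|X_v|\le A$ for all $v$, and $\mathbf X_U$ is independent of $\mathbf X_{U'}$ whenever $U$ and $U'$ are disjoint and joined by no edge.* □

A sample from a CDN is obtained by drawing an independent pair from each $\phi_e$ and taking the maximum at each node. Samples from a logistic CDN with parameters in $\Theta$ are therefore $A$-local for a constant $A$, and so are their roundings.

To compute the likelihood *to $b$ bits* is to compute $\log P(\mathbf x|\boldsymbol\theta)$ with additive error at most $2^{-b}$. The notation $O^*$ hides factors polynomial in the input length, $b$ and $\|\mathbf x\|_\infty$. Constants may depend on $d,D,A,\Theta$ and the family.

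## 3 Differentiation to finite precision

Let $q_{e,v}=h_{e,v}/h_v$, so that $\sum_{e\ni v}q_{e,v}=1$, and let $\lambda_e=\kappa_eq_{e,u}q_{e,v}$. For $U\subseteq V$ define $Z_U=\mathrm{MS}(G[U];1,\lambda)$ and $R_{U,v}=Z_U/Z_{U-v}$. For any ordering $v_1,\dots,v_n$ of the nodes, Lemma 2.2 gives

$$\log P=\log F+\sum_v\log h_v+\sum_{i=1}^n\log R_{\{v_1,\dots,v_i\},v_i}. \tag{3}$$

Splitting the matchings according to the edge that covers $v$ gives the recursion of Heilmann and Lieb [9]:

$$R_{U,v}=1+\sum_{e=uv\subseteq U}\frac{\lambda_e}{R_{U-v,u}}. \tag{4}$$

The next lemma shows that these ratios are well defined, even for complex $\kappa_e$. It is a version of the parabola theorem for continued fractions [19].

**Lemma 3.1.** *Keep the $q_{e,v}$ fixed, and let the $\kappa_e$ be complex numbers with $|\kappa_e|-\operatorname{Re}\kappa_e<2$. Then $Z_U\ne0$ and $\operatorname{Re}R_{U,v}>0$ for all $v\in U\subseteq V$.*

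*Proof.* We use induction on $|U|$, starting from $Z_\emptyset=1$, with the additional claim

$$\operatorname{Re}R_{U,v}\ge1-\sum_{e=uv\subseteq U}q_{e,v}.$$

If $v$ has no neighbor in $U$, then $R_{U,v}=1$. Otherwise consider an edge $e=uv\subseteq U$. It does not lie in $U-v$, so by induction $\operatorname{Re}R_{U-v,u}\ge q_{e,u}$. The number $s=q_{e,u}/R_{U-v,u}$ therefore satisfies $|s-\frac12|\le\frac12$, and

$$\operatorname{Re}(\kappa_es)\ge\tfrac12(\operatorname{Re}\kappa_e-|\kappa_e|)>-1.$$

Substitution in (4) proves the additional claim with strict inequality. Its right side is nonnegative, so $\operatorname{Re}R_{U,v}>0$ and $Z_U=R_{U,v}Z_{U-v}\neq0$. □

### 3.1 Series expansions with extreme observations

Fix a regular family and a threshold $T$, to be chosen in Lemma 3.4. *Mark* the edge $uv$ if $\max(|x_u|,|x_v|)>T$. By compactness there is a constant $K\ge2$ such that $1/K\le c_e\le K$ on every unmarked edge, for all parameters in $\Theta$.

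Put $\lambda_e(t)=t\lambda_e$ on unmarked edges and $\lambda_e(t)=\lambda_e$ on marked edges. This defines polynomials $Z_U(t)$ and rational functions $R_{U,v}(t)$, whose values at $t=1$ we want.

**Lemma 3.2.** *There is a constant $\beta>1$ such that the following hold for all $k\ge0$ and $v\in U\subseteq V$.*

*(a) From $R_{U,v}(t)\bmod t^{k+1}$ one can compute $\log R_{U,v}(1)$ with error $O(\beta^{-k})$, using a number of operations polynomial in $k$.*

*(b) If $B\subseteq U$ contains every node reachable from $v$ in $G[U]$ by a path with at most $k$ unmarked edges, then $R_{U,v}(t)\equiv R_{B,v}(t)\pmod{t^{k+1}}$.*

*Proof.* (a) The function $|z|-\operatorname{Re}z$ is 2-Lipschitz. For an unmarked edge and $t\in[0,1]$, its value at $t\kappa_e$ is at most $2-2/K$, and $|\kappa_e|\le K$. Marked edges have real $\kappa_e>-1$. Lemma 3.1 therefore applies whenever $t$ is at distance less than $K^{-2}$ from $[0,1]$.

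Following [3], set

$$\delta=\frac1{2K^2},\qquad \psi(\zeta)=-\delta\log\big(1-(1-e^{-1/\delta})\zeta\big),\qquad \beta=\frac{1-e^{-1-1/\delta}}{1-e^{-1/\delta}}.$$

Then $\psi(0)=0$ and $\psi(1)=1$. For $|\zeta|<\beta$ we have $-\delta<\operatorname{Re}\psi<1+\delta$ and $|\operatorname{Im}\psi|<\pi\delta/2$, so $\psi(\zeta)$ is at distance less than $2\delta=K^{-2}$ from $[0,1]$.

Hence $f(\zeta)=\log R_{U,v}(\psi(\zeta))=\sum_jf_j\zeta^j$ is analytic for $|\zeta|<\beta$, with $|\operatorname{Im}f|<\pi/2$. For $j\ge1$ and $r<\beta$,

$$f_jr^j=\frac i\pi\int_0^{2\pi}\operatorname{Im}f(re^{i\vartheta})\,e^{-ij\vartheta}\,d\vartheta,$$

so $|f_j|\le\pi\beta^{-j}$. The sum $f_0+\dots+f_k$ is thus within $O(\beta^{-k})$ of $f(1)$. Since $\psi(0)=0$, it is obtained from the given coefficients by arithmetic on truncated series.

(b) Apply induction on $|U|$ to (4). For a marked edge $uv$, the node $u$ lies in $B$, and we use the hypothesis for $(U-v,u,B-v)$ with the same $k$. An unmarked edge carries a factor $t$. Its term vanishes modulo $t$ if $k=0$, and otherwise we use the hypothesis with $k-1$. All denominators have nonzero constant terms by Lemma 3.1, so division preserves the congruences. □

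### 3.2 Clusters of extreme observations

A constant fraction of all edges may be marked, and truncation in $t$ does not limit how many of them a matching uses. We therefore need to control how they cluster. A *cluster of $U$* is a connected component of the graph formed by $U$ and the marked edges inside $U$. Cubes are axis-parallel and half-open. Let $k\ge1$ and $\ell_0=24k^{1/d}$.

**Definition 3.3.** *The marking is $k$-sparse if, for every integer $s\ge1$ and every node set $U$ in a cube of side $2^s\ell_0$, the clusters of $U$ with more than $s$ edges contain at most $k$ edges in total.* □

A connected set of $k+1$ edges fits in a cube of side $2^k\ell_0$. The condition for $s=k$ thus says that every cluster of $V$ has at most $k$ edges, and it implies the conditions for $s>k$.

We will twice use the bound

$$\sum_{j\le\rho}\binom Nj\le2^{ds\rho}(1+2^{-ds})^N\le2^{ds\rho}\exp(2^{-ds}N). \tag{5}$$

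**Lemma 3.4.** *There is a constant $T$ such that, for $A$-local data on a spatial graph, the marking is $k$-sparse with probability at least $1-n4^{-k}$.*

*Proof.* Each edge is marked with probability at most $2A/T$. From any $m$ edges we can greedily select at least $m/(2\Delta^2)$ that are pairwise disjoint and joined by no edge. Their marks are independent. All $m$ edges are therefore marked with probability at most $p^m$, where $p=(2A/T)^{1/(2\Delta^2)}$.

If sparsity fails, there are $s\le k$, a node $v$, and a set of $m>k$ marked edges within sup-distance $2^s\ell_0$ of $v$, each of whose components has more than $s$ edges. We count the possible sets for given $s,v,m$.

Choose one root in each component. There are at most $m/s$ roots among $O(2^{ds}k)$ nodes, so (5) gives $2^{O(m)}$ choices. A graph search from the roots then identifies the edge set by at most $2m\Delta$ membership questions. Hence there are at most $C^m$ sets, with $C$ independent of $T$.

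Choose $T$ so that $Cp\le1/8$. The failure probability is at most $nk\sum_{m>k}8^{-m}\le n4^{-k}$. □

### 3.3 Signed sums over separators

A junction tree uses the same separator for every matching. A matching with few edges, however, crosses some separator in a family only a few times. The next lemma uses all the separators at once and corrects the overcounting with signs.

**Lemma 3.5.** *If the marking is $k$-sparse and $U$ lies in a cube of side $2(k+1)^2$, then $Z_U(t)\bmod t^{k+1}$ can be computed in $2^{O(k^{1-1/d})}$ operations.*

*Proof.* We give a recursion for sets $U$ in a cube of side $\ell$. If $\ell\le\ell_0$, sweep the cube one node at a time, recording which nodes in two consecutive layers are already covered. This takes $2^{O(\ell_0^{d-1})}=2^{O(k^{1-1/d})}$ operations.

Otherwise choose $s\ge1$ with $2^{s-1}\ell_0<\ell\le2^s\ell_0$. Note that $\ell\ge12(s+1)$. We reduce the extent of one coordinate $z$, translated to lie in $[0,\ell)$, to $3\ell/4$.

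*The separators.* If the cluster of $U$ containing $v$ has at most $s$ edges, let $g(v)$ be the minimum of $z$ on that cluster. Otherwise let $g(v)=z(v)$. Then $z(v)-s\le g(v)\le z(v)$, and $g$ changes by at most $s+1$ along an edge.

Let $y_1<\dots<y_r$ be the multiples of $s+1$ in $[\ell/3,2\ell/3]$, so that $r\ge\ell/(6(s+1))$. Define the cuts

$$E_j=\{uv\in E:\ u,v\in U,\ g(u)<y_j\le g(v)\}.$$

They are pairwise disjoint. Their marked edges belong to clusters with more than $s$ edges, so together they contain at most $k$ marked edges. The upper end of an edge of $E_j$ has $z\in[y_j,y_j+2s+1)$, which gives

$$|E_j|=O(s\ell^{d-1})=O\big(s\,2^{(d-1)s}k^{1-1/d}\big). \tag{6}$$

Call $E_j$ *light* for a matching $M$ if $|M\cap E_j|\le\rho$, where

$$\rho=2k/r\le(s+1)2^{-s}k^{1-1/d}. \tag{7}$$

A matching with at most $k$ unmarked edges has at most $2k$ edges in the cuts, so it has a light cut. All other matchings contribute zero modulo $t^{k+1}$.

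*The signed sum.* Put $y_0=-\infty$, $y_{r+1}=\infty$ and $U_{i,j}=\{v\in U:y_i\le g(v)<y_j\}$. If $M$ has a light cut, then $\sum_I(-1)^{|I|-1}=1$, where $I$ ranges over the nonempty sets of its light cuts. Exchanging the sums over $M$ and $I$ gives, modulo $t^{k+1}$,

$$Z_U(t)\equiv\sum_{p\ge1}(-1)^{p-1}\sum_{1\le j_1<\dots<j_p\le r}\ \sum_{M_1,\dots,M_p}\ \prod_{i=1}^p\prod_{e\in M_i}\lambda_e(t)\ \prod_{i=0}^pZ_{U_{j_i,j_{i+1}}\setminus V(M_i\cup M_{i+1})}(t). \tag{8}$$

Here $j_0=0$, $j_{p+1}=r+1$ and $M_0=M_{p+1}=\emptyset$. Each $M_i\subseteq E_{j_i}$ is a matching with at most $\rho$ edges, and consecutive $M_i$ share no node. No further compatibility is needed, because an edge lies in at most one cut and so joins the two slabs next to that cut.

Equation (8) is a weighted sum over paths in an acyclic graph whose states are the pairs $(j,M_j)$, with the direct step from $j=0$ to $j=r+1$ omitted. If there are $W$ states, dynamic programming evaluates it with at most $W^2$ recursive calls and $W^2k^{O(1)}$ further operations. By (5), (6) and (7),

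$$\log W=O\big(s^22^{-s}k^{1-1/d}+\log\ell\big).$$

Every slab in (8) satisfies either $z<2\ell/3+s\le3\ell/4$ throughout, or $z\ge\ell/3$ throughout. Its extent is therefore at most $3\ell/4$.

*The recursion.* A round applies this step to each of the $d$ coordinates in turn and then replaces $\ell$ by $3\ell/4$. There are $O(\log k)$ rounds, and each value of $s$ occurs in at most three of them. The logarithm of the total number of calls is

$$O\Big(k^{1-1/d}\sum_{s\ge1}s^22^{-s}+\log^2k\Big)=O(k^{1-1/d}).\qquad\square$$

### 3.4 Running time analysis

Algorithm 1 assembles these steps.

---

**Algorithm 1:** The log-likelihood of a spatial CDN to $b$ bits.

**Input:** A pairwise CDN on a spatial graph, data $\mathbf x$, parameters $\boldsymbol\theta$ and a precision $b\ge1$.

1. Set $k=\lceil C(b+\log n)\rceil$ for a sufficiently large constant $C$. Mark the edges and compute the weights $\lambda_e$.
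2. For $i=1,\dots,n$:
   - Find the set $B$ of nodes reachable from $v_i$ within $\{v_1,\dots,v_i\}$ using at most $k$ unmarked edges.
   - Compute $Z_B(t)$ and $Z_{B-v_i}(t)$ modulo $t^{k+1}$ by Lemma 3.5.
   - From their quotient, estimate $\log R_{\{v_1,\dots,v_i\},v_i}$ by Lemma 3.2.
3. Return the sum (3).

---

**Theorem 3.6.** *Fix a regular family, and let $\mathbf X$ be $A$-local data on a spatial graph. With probability at least $1-2^{-b}$ over $\mathbf X$, simultaneously for all $\boldsymbol\theta\in\Theta^E$, Algorithm 1 computes the likelihood to $b$ bits using*

$$n\,2^{O\left((b+\log n)^{1-1/d}\right)}$$

*arithmetic operations, logarithms and evaluations of the $\phi_e$ and their derivatives. For the logistic family with rational inputs, its bit complexity is $O^*(2^{O(b^{1-1/d})})$.*

*Proof.* The marking does not depend on $\boldsymbol\theta$, and by Lemma 3.4 it is $k$-sparse with the stated probability. In that case every cluster has at most $k$ edges, so a path with at most $k$ unmarked edges has length at most $k+k(k+1)$. Each set $B$ thus meets the hypothesis of Lemma 3.5, which gives the operation count. By Lemma 3.2 the total error is $O(n\beta^{-k})\le2^{-b-1}$.

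For the bit complexity, note that (1) is a polynomial in the $h_{e,v}$ and $c_e$ with nonnegative coefficients and degree at most $2n$. Rounding these numbers to $b+O(\log n)$ significant bits changes its logarithm by at most $2^{-b-2}$. The lemmas apply to the rounded numbers after doubling $K$, and by (2) these numbers have length $O(k+\|\mathbf x\|_\infty)$.

We run Lemma 3.5 in exact rational arithmetic. Every intermediate coefficient is a sum over matchings of a graph with $k^{O(1)}$ edges, with integer multiplicities of length $k^{O(1)}$, so it has polynomial length. The series operations and logarithms take polynomial time to total error $2^{-b-2}$. Finally, $(b+\log n)^{1-1/d}=O(b^{1-1/d}+\log n)$. □

The same computation supplies what is needed for gradient-based learning. Since $\partial\log Z_V/\partial\lambda_{uv}=1/(R_{V,v}R_{V-v,u})$, all these derivatives are obtained with relative error $2^{-b}$ within the same bound.

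## 4 Lower bounds

The lower bounds are divided into three parts. We first construct hard matching sums with signed weights. We then recover such sums from the likelihood of given data. Finally, we treat data chosen by an adversary.

We assume rETH: for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $N$ clauses in time $O(2^{cN})$. The formulation in terms of clauses follows from the usual one by sparsification [12]. We use two further published results.

- **Grid embedding** [5]. For fixed $d\ge3$, a connected graph with $N$ edges is a minor of the grid of side $O(N^{1/(d-1)})$, by a polynomial-time construction. For graphs of maximum degree three, this yields a subdivision in the grid.
- **Sparse permanents** [6, 7]. Under rETH, no bounded-error algorithm counts the perfect matchings of bipartite graphs with $N$ edges in time $2^{o(N)}$.

### 4.1 Signed matching sums on grids

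**Lemma 4.1.** *Fix $d\ge2$. From a 3-SAT formula with $N$ clauses one can compute, in polynomial time, integer weights $\nu,\omega$ of absolute value at most 2 on a grid of side $O(N^{1/(d-1)})$, whose matching sum is nonzero exactly when the formula is satisfiable.*

*Proof.* A gadget is a weighted graph with dangling edges. Each dangling edge carries a bit saying whether it is in the matching, and the gadget's matching sum is a function of these bits. Unless stated otherwise, nodes have weight 0 and edges have weight 1. The following are checked by listing the matchings.

- A node of weight 1 with one dangling edge accepts either bit. We call it a *free end*.
- A node with two dangling edges is NOT. With three it is ONE, the indicator that exactly one bit is set.
- A triangle with a dangling edge at each node is the indicator of odd parity. Adding NOT to one leg gives EVEN.
- Two nodes of weight 1, joined by an edge of weight $-2$ and each with a dangling edge, give $-1$ on input $00$ and $1$ otherwise. Adding NOT to both legs gives $(-1)^{yy'}$ on input $(y,y')$.
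- Attaching the last gadget to all three legs of EVEN gives 4 on inputs $000$ and $111$, and 0 otherwise. We call it COPY.

Represent each variable by a chain of COPY gadgets closed by free ends. A clause $l_1\vee l_2\vee l_3$ holds exactly when

$$\mathrm{ONE}(\neg l_1,y_1,y_2)\wedge\mathrm{ONE}(y_2,l_2,y_3)\wedge\mathrm{ONE}(y_3,y_4,\neg l_3)$$

holds for some $y_1,\dots,y_4$, where $y_1$ and $y_4$ lead to free ends. Join all free ends in a path by edges of weight 0. We obtain a connected graph $H$ with $O(N)$ nodes and maximum degree three. Its matching sum is a power of 4 times the number of solutions of the constraints.

Any edge of $H$ can be replaced by a path with any number $j\ge2$ of interior nodes without changing the matching sum. Indeed, two NOT nodes in series give the identity. So does a three-node path with node weights $(1,1,-1)$ and edge weights $(-1,1)$, whose values on $00,01,10,11$ are $1,0,0,1$. We concatenate these pieces and put the original weight on the first edge of the path.

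For $d\ge3$, embed a subdivision of $H$ in the grid. For $d=2$, place the nodes of $H$ in one row and route each edge through its own row and its own two columns. This drawing has side $O(N)$ and only transversal crossings.

A crossing of bits $y,y'$ is simulated by the planar circuit that forms $y\oplus y'$ and then adds it to each input [15]. The circuit uses three EVEN and three COPY gadgets, so it multiplies the matching sum by $4^3$. It is a fixed planar graph of maximum degree three. After refining the grid by a constant factor, we can draw a subdivision of it in place of each crossing.

In either case, refine by a further factor of three, so that each path has at least two interior nodes. Give unused grid nodes weight 1 and unused edges weight 0. □

### 4.2 Likelihoods of local data

A logistic CDN has only positive weights, and we do not control the data. The next lemma overcomes both restrictions. Put $\xi_v=1+|x_v|+\sum_{u\sim v}|x_u|$.

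**Lemma 4.2.** *Let $\Theta$ be a compact set of logistic parameters with nonempty interior, and let the degree of $G$ be bounded. There is a constant $C_0$ with the following property. Suppose we are given rational data $\mathbf x$, a set $Q$ of $m\ge1$ nodes, integer weights $\nu,\omega$ of absolute value at most 2 on $G[Q]$, and*

$$b\ge C_0\,\Xi,\qquad\text{where }\ \Xi=\sum_{v\in Q}\xi_v.$$

*Then we can decide in time $O^*(1)$ whether $\mathrm{MS}(G[Q];\nu,\omega)=0$, using the likelihood of $\mathbf x$ to $b$ bits at $m+1$ rational points of $\Theta^E$.*

*Proof.* Fix a rational point $\theta^*$ and $\eta>0$ such that $\Theta$ contains the ball of radius $2\eta$ about $\theta^*$. Let $h,w$ be the weights obtained when every edge has parameter $\theta^*$. By (2), on an edge $uv$ the logarithms of $S,p_u,p_v,h_{e,u},h_{e,v}$ and $w_e$ are all $O(1+|x_u|+|x_v|)$ in absolute value.

*Prescribing the weights.* With the data and the scales $\sigma_u,\sigma_v$ fixed, every positive triple $(h_{e,u},h_{e,v},w_e)$ comes from logistic parameters. Inverting (2) gives

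$$S=\sigma_uh_{e,u}+\sigma_vh_{e,v},\quad p_u=\frac{\sigma_uh_{e,u}}S,\quad\frac{1-\alpha}\alpha=\frac{w_eS}{h_{e,u}h_{e,v}},\quad\mu_u=x_u+\sigma_u(\log S+\alpha\log p_u),$$

and likewise for $v$. A relative change of at most $\varepsilon\le1/2$ in the triple changes $\log S$, $\log p_u$, $\log p_v$ and $\alpha$ by $O(\varepsilon)$. It therefore moves the parameters by $O(\varepsilon(1+|x_u|+|x_v|))$.

Let $\gamma_v=2^{-\lceil C_1\xi_v\rceil}$. For $\tau\in[0,1]$, set

$$h_v(\tau)=h_v+\tau\gamma_v\nu_v\quad(v\in Q),\qquad w_{uv}(\tau)=w_{uv}+\tau^2\gamma_u\gamma_v\omega_{uv}\quad(u,v\in Q),$$

and leave the other weights unchanged. The change in $h_v$ is made by changing one of its terms $h_{e,v}$.

Each relative change on an edge is at most $\gamma_ve^{O(\xi_v)}$ for an end $v\in Q$ of that edge. For a large constant $C_1$, all relative changes are thus at most $1/2$, and the new weights are realized by parameters $\boldsymbol\theta(\tau)$ within $\eta$ of $\theta^*$ on each edge.

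*Extracting the signed sum.* By Lemma 2.2,

$$\Phi(\tau)=\frac{P(\mathbf x|\boldsymbol\theta(\tau))}{F(\mathbf x|\boldsymbol\theta(\tau))}=\mathrm{MS}(G;h(\tau),w(\tau)).$$

In each term of this polynomial, a node of $Q$ contributes degree at most one, and it contributes degree zero if it is matched to a node outside $Q$. Thus $\deg\Phi\le m$, and the coefficient of $\tau^m$ comes only from matchings with no edge leaving $Q$. With $Y=\mathrm{MS}(G-Q;h,w)>0$, the $m$-th finite difference is

$$\sum_{j=0}^m(-1)^{m-j}\binom mj\Phi(j/m)=\frac{m!}{m^m}\Big(\prod_{v\in Q}\gamma_v\Big)\,Y\cdot\mathrm{MS}(G[Q];\nu,\omega). \tag{9}$$

We do not know $Y$, but we can compare it with $\Phi$. Deleting from a matching its edges that meet $Q$ shows that

$$\Phi(\tau)\le Y\prod_{v\in Q}h_v(\tau)\prod_{uv\text{ meeting }Q}\Big(1+\frac{w_{uv}(\tau)}{h_u(\tau)h_v(\tau)}\Big)\le2^{O(\Xi)}Y.$$

Let $\Phi_{\max}=\max_j\Phi(j/m)$. The signed matching sum is an integer, $m!/m^m\ge e^{-m}$, and $m\le\Xi$. Hence (9) is either zero or at least $2^{-C_2\Xi}\Phi_{\max}$ in absolute value, for a constant $C_2$. Values of $\Phi(j/m)$ with relative error $O(2^{-b})$ determine (9) with error $O(2^{m-b})\Phi_{\max}$. This separates the two cases when $C_0$ is large.

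*Rounding.* On the ball about $\theta^*$, the logarithms of the weights have gradients $O(1+\|\mathbf x\|_\infty)$. Rounding $\boldsymbol\theta(j/m)$ to polynomially many bits therefore changes $\log\Phi$ by at most $2^{-b}$ and stays inside $\Theta^E$. At the rounded point we compute $\log F$ directly and subtract it from the given log-likelihood. □

The precision in Lemma 4.2 depends only on $Q$ and the data near it, however large $G$ is. This gives a lower bound throughout the range of $b$.

A *schedule* is a function $b=b(L)\le L^{O(1)}$, computable in time $L^{O(1)}$, with $b(L+1)=O(b(L))$. Say that an algorithm *evaluates the likelihood of $\mathbf X$* within a time bound if, with probability at least $0.9$ over $\mathbf X$, the following holds for every rational $\boldsymbol\theta\in\Theta^E$: the algorithm meets the time bound and is accurate to $b$ bits with probability at least $2/3$ over its own random choices.

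**Theorem 4.3.** *Fix $d\ge2$, $A$, and a compact set $\Theta$ of logistic parameters with nonempty interior. For each $L$, let $\mathbf X$ be rational $A$-local data on the grid of side $L$ that can be sampled in polynomial time within total variation distance $0.01$.*

*(a) The likelihood of $\mathbf X$ can be evaluated deterministically to $b$ bits in time $O^*(2^{O(\min(b,n)^{1-1/d})})$.*

*(b) Under rETH, for every schedule with $b^{1-1/d}/\log n\to\infty$, it cannot be evaluated in time $O^*(2^{o(\min(b,n)^{1-1/d})})$.*

*Proof.* For (a), use Theorem 3.6 with at least four bits if $b<n$, and JDiff with rounded weights otherwise.

For (b), take a formula with $N$ clauses. Lemma 4.1 gives weights on a cube $Q$, which we may take to have $m=\Theta(N^{d/(d-1)})$ nodes. Choose the least $L$ with $\min(b(L),L^d)\ge C_3m$, where $C_3$ is a large constant, and place $Q$ in the grid of side $L$. The conditions on the schedule give $\min(b,n)=O(m)$ and $\log n=o(m^{1-1/d})=o(N)$.

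Sample $\mathbf X$. By Markov's inequality, with probability at least $0.98$,

$$\Xi\le100\,(1+(2d+1)A)\,m\qquad\text{and}\qquad\|\mathbf X\|_\infty\le100An.$$

For large $C_3$, Lemma 4.2 then applies. Answer its $m+1$ queries with the supposed algorithm, taking medians of repeated runs so that its random choices contribute total error probability at most $0.01$. With probability at least $0.9-0.02-0.01-0.01>2/3$, this decides the formula in time

$$n^{O(1)}2^{o(m^{1-1/d})}=2^{o(N)},$$

contradicting rETH. □

In particular, $\mathbf X$ may be a sample from the logistic CDN with a fixed rational parameter $\theta^*$ on every edge, rounded to polynomially many digits, and $\Theta$ may be an arbitrarily small ball about $\theta^*$. Such data can be sampled edge by edge, by numerically inverting one marginal and one conditional CDF.

### 4.3 Likelihoods of adversarial data

Theorem 3.6 relies on extreme observations forming small clusters. We now show that some condition on the data is necessary. Long chains of extreme observations act as wires that carry information with almost no loss of precision.

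**Theorem 4.4.** *Fix $d\ge3$. Consider the logistic CDN on the grid with all locations equal to 0, all scales equal to 1 and $\alpha=1/2$, and let the rational data $\mathbf x$ be the input.*

*(a) The likelihood can be computed to $b$ bits in bounded-error randomized time $O^*(2^{O(\min(b,\,n^{1-1/d}))})$.*

*(b) Under rETH, for every schedule with $b/\log n\to\infty$, no bounded-error algorithm does so in time $O^*(2^{o(\min(b,\,n^{1-1/d}))})$, even for integer data with $\|\mathbf x\|_\infty=O(n)$.*

*Proof.* (a) JDiff gives the bound in terms of $n$. For the bound in terms of $b$, note that the grid is bipartite, with classes of sizes $n_1,n_2$, and that its matrix $\Lambda=(\lambda_{uv})$ is nonnegative. Border $\Lambda$ with $n_1-j$ columns and $n_2-j$ rows of ones, with zeros in the new corner. The permanent of this matrix is $(n_1-j)!\,(n_2-j)!$ times the total weight of the matchings with $j$ edges. The permanent of a nonnegative matrix has a fully polynomial randomized approximation scheme [14]. Apply it to rounded weights with relative error $2^{-b-2}$, and sum over $j$.

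(b) Start with a bipartite graph with $N$ edges whose perfect matchings are to be counted. Replacing a node by a three-node path, and sharing its edges between the two ends, preserves both the count and bipartiteness. We can also remove forced edges and treat components separately. It therefore suffices to consider a connected bipartite graph $H_0$ with $O(N)$ edges and all degrees equal to two or three.

*Embedding.* Embed a subdivision of $H_0$ in the grid of side $O(N^{1/(d-1)})$ and stretch it by a factor of eight. The result is an induced subgraph, and the images of all nodes of $H_0$ have the same parity.

We move the image $v$ of each node in one color class by one step. If its degree is two, we rename a neighbor as the image. If its degree is three, two of its paths leave in perpendicular unit directions $\mathbf i,\mathbf j$. Delete $v+\mathbf j$, and add $v+\mathbf i+\mathbf j$ and $v+\mathbf i+2\mathbf j$. The subgraph remains induced, and the branch point moves to $v+\mathbf i$.

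We obtain an induced subgraph $H$ in which every edge of $H_0$ has become a path of odd length. Hence $H$ and $H_0$ have the same number $\mathrm{pm}(H)\le2^{O(N)}$ of perfect matchings. Place $H$ in the grid with the least side $L$ satisfying $\min(b(L),L^{d-1})\ge C_4N$, for a large constant $C_4$. Then $\min(b,n^{1-1/d})=O(N)$ and $\log n=o(N)$.

*The data.* Put $x_v=J$ on $H$ and $x_v=-J$ elsewhere, where $J=C_5n$ for a large integer $C_5$. Let $\varepsilon=e^{-J}$ and $y_v=e^{-x_v}$. Equation (2) becomes

$$h_{e,u}=\frac{y_u^2}{(y_u^2+y_v^2)^{1/2}},\qquad w_e=\frac{y_u^2y_v^2}{(y_u^2+y_v^2)^{3/2}}.$$

Thus $h_v=O(\varepsilon)$ on $H$ and $h_v=\Theta(1/\varepsilon)$ off $H$. The weight $w_e$ equals $2^{-3/2}\varepsilon$ inside $H$, is at most $\varepsilon^3$ on edges leaving $H$, and is $O(1/\varepsilon)$ outside $H$.

Set $\Gamma_v=(2^{-3/2}\varepsilon)^{1/2}$ on $H$ and $\Gamma_v=h_v$ elsewhere. Dividing each $h_v$ by $\Gamma_v$ and each $w_{uv}$ by $\Gamma_u\Gamma_v$ divides the matching sum by $\prod_v\Gamma_v$. After this division, edges of $H$ and unmatched nodes outside $H$ have weight 1, while every other weight is $O(\sqrt\varepsilon)$. There are at most $2^{dn}$ matchings, so

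$$\frac{P(\mathbf x)}{F(\mathbf x)\prod_v\Gamma_v}=\mathrm{pm}(H)+O(2^{dn}\sqrt\varepsilon).$$

For large $C_5$ the error is below $1/8$. The logarithm of the denominator is computable in polynomial time. For large $C_4$, the likelihood to $b$ bits therefore determines the integer $\mathrm{pm}(H)$. The supposed algorithm would compute sparse permanents in time $2^{o(N)}$, contradicting rETH. □

## 5 Discussion

For logistic CDNs on grids, and under rETH, the above results show that the cost of the likelihood is governed by the precision and by the arrangement of the extreme observations. With local data, polynomial time yields $\Theta((\log n)^{d/(d-1)})$ bits, and the exponent of JDiff has optimal order once $\Omega(n)$ bits are wanted. With adversarial data in three or more dimensions, polynomial time yields only $\Theta(\log n)$ bits, and that exponent already has optimal order at $n^{1-1/d}$ bits.

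The results have three limitations. The constants in Algorithm 1 are very large, and we do not claim that it outperforms JDiff on networks of the size fitted in [11]. Theorem 4.3(b) concerns the likelihood as a function of the parameters, as it is used in learning, and does not cover evaluation at the true parameter alone. Theorem 4.4 does not cover the planar grid, where wires of extreme observations cannot cross.

Future work could determine whether the exponent $\sqrt b$ holds on the planar grid for all data, and whether signed sums over separators can be made efficient at ordinary machine precision.
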